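# Uniform Confidence Band for Transport Directions in the Planar Monge Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monge's problem with the distance cost, optimal maps are not unique, but they all move a given point in the same direction. We study inference on this direction field from two independent samples in the plane, of total size $N$. We assume Lipschitz densities whose compact supports are strictly separated by a line, together with a positivity and tail condition on the law of the point where the transport crosses that line. We prove that the directions of the unregularized empirical plan satisfy a root-$N$ central limit theorem, uniformly on compact sets that avoid the end points of the transport rays. Rays may collide inside the supports, and the Gaussian limit solves a nonlocal equation driven by one Brownian bridge. The ordinary bootstrap gives a uniform confidence band with asymptotically exact coverage, also under local alternatives. In dimension three and higher, we give smooth densities for which no confidence set with this local validity has root-$N$ size.

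## 1 Introduction

For probability measures $P$ and $Q$ with densities on $\mathbb R^2$, we study the problem posed by Monge [Mon81],

$$\min_{T:\,T_\sharp P=Q}\int |x-T(x)|\,dP(x).\tag{1}$$

Mass moves along non-crossing segments called transport rays. It can be rearranged along a ray at no cost, so (1) has many solutions. However, the angle $\Theta_0(x)$ of the vector $T(x)-x$ is the same for all of them. Our goal is a uniform confidence band for $\Theta_0$ from independent samples of $P$ and $Q$.

On the real line, the monotone optimal transport (OT) map is $F_Q^{-1}\circ F_P$. Ponnoprat, Okano and Imaizumi [POI23] used this formula to obtain a root-$N$ Gaussian limit in the uniform norm and a bootstrap band, for convex costs including the distance. It is natural to ask whether such a theorem can hold for two densities in higher dimension. For the quadratic cost, the known limit laws for the map are pointwise, require smoothing and have nonparametric rates [MBNW23].

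We show that the theorem does hold in the plane for the directions of (1). The reason is that the rays form a one-parameter family, so sampling noise enters only through a one-dimensional empirical process. There is, however, no formula for the solution. Rays can end inside the supports, on a set called the ridge. An arbitrarily small perturbation then moves mass between distant rays, and the whole field responds.

Our contributions are as follows. The first two assume separated compact supports, Lipschitz densities, and a positivity and tail condition on the crossing law (Assumptions 1 and 2).

- We prove a root-$N$ functional central limit theorem for the empirical direction field, in the uniform norm on compact subsets of an open set of full $P$-measure (Theorem 5). The estimator has no bandwidth or regularization. We assume nothing about the shape of the ridge or the smoothness of the optimal potential.
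- We prove that the ordinary bootstrap gives a uniform band with asymptotically exact coverage, also along local alternatives (Corollary 6).
- We show that in dimension $d\ge3$, confidence sets that are valid along local alternatives cannot in general have root-$N$ size, even at one point and for smooth densities (Proposition 7).

The main technical result is a differentiability theorem for the solution of (1), in the uniform norm, under perturbations that may be discrete (Proposition 9).

### 1.1 Related Studies

In one dimension, the OT map minus the identity is the shift function, for which Doksum and Sievers [DS76] gave distribution-free bands. The closest study to ours is [POI23], whose two-sample framework we follow.

In higher dimension, inference on maps has been developed for entropic OT [GKRS24] and for semi-discrete OT [SGK23]. For the quadratic cost on the torus, [MBNW23] proves pointwise limit laws for kernel-smoothed maps when $d\ge3$, and shows that a functional limit in $L^2$ fails. For the unregularized quadratic problem, [GMS26] proves a functional limit theorem and bootstrap consistency when $d\le3$. That result concerns the potential in an $L^{p}$ norm and does not control its gradient. Functionals of OT are treated in [Kon26]. For the distance cost, [MN21] and [HKSM22] give rates and limit laws for the optimal value. We know of no earlier limit law or confidence band for the directions of (1).

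Existence of solutions to (1), and Lipschitz bounds on the direction away from the ends of rays, are proved in [EG99, CFM02]. The map that is monotone along each ray is studied in [FGP05]. It can be irregular for smooth data [LSW13] and is unstable under weak convergence [Gwo26]. We do not estimate it.

Several devices below are borrowed. Lemma 1 is a form of Ilmanen's insertion lemma [Ber10]. The curves in Lemma 2 are generalized characteristics in the sense of Dafermos [Daf77], and the averaging over cells has an analogue for sticky particles [BG98]. Deriving an a priori bound from a blow-up and a Liouville theorem follows [GS81].

### 1.2 Notation

Points of the plane are written $x=(s,\xi)$, and $z\in\mathbb R$ is identified with $(0,z)$. We write $W_1,W_2$ for the Wasserstein distances. $\operatorname{Av}_I u$ is the average of $u$ over an interval $I$, and equals $u(z)$ if $I=\{z\}$. For an open interval $J$, the space $C(J)$ carries locally uniform convergence. Convergence in distribution, written $\xrightarrow{d}$, is understood as in [VW96]. Positive constants $c,C$ may change from line to line.

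### 1.3 Paper Organization

Section 2 sets up the problem. Section 3 defines the estimator and the band. Section 4 states the results and outlines the proof. Section 5 gives examples and Section 6 concludes. The appendices contain the proofs.

## 2 Problem Setting

### 2.1 Monge Problem with Samples

We assume that $P$ and $Q$ have compact supports that are strictly separated by a line. In suitable coordinates they are supported in

$$\mathcal X=[-R,-\delta]\times[-R,R],\qquad \mathcal Y=[\delta,R]\times[-R,R],$$

respectively, where $0<\delta<R$. Let $p,q$ be their densities, $\rho=p+q$, and $\mathcal I=\{s:\delta\le|s|\le R\}$. We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, with empirical measures $P_n,Q_m$. We put $N=n+m$ and assume $n/N\to\kappa\in(0,1)$.

We first reduce the dual problem to the separating line. Put

$$\ell(x,z)=|x-(0,z)|,\qquad k(x,z)=\partial_z^2\ell=-\partial_\xi\partial_z\ell=s^2/\ell^3 .$$

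Let $\Lambda=2R/\delta$. Let $\mathcal W$ be the set of $w\in C^1(\mathbb R)$ such that $|w'|\le\Lambda/\sqrt{1+\Lambda^2}$ and $w'$ is $1/\delta$-Lipschitz. For $w\in\mathcal W$ and $s\neq0$, define

$$V_w(x)=\min_z\{\ell(x,z)+\operatorname{sgn}(s)w(z)\},\qquad A_w(x,z)=\ell(x,z)+\operatorname{sgn}(s)w(z)-V_w(x)\ge0 .$$

Let $M_w(x)$ be the set of minimizers and $\zeta_w(x)=\min M_w(x)$. If the segment from $x\in\mathcal X$ to $y\in\mathcal Y$ crosses the line at $z(x,y)$, then

$$|x-y|=V_w(x)+V_w(y)+A_w(x,z(x,y))+A_w(y,z(x,y)).\tag{2}$$

With $\theta_w=\arcsin w'$ and $\sigma_w=\tan\theta_w$, the first-order condition reads

$$z\in M_w(s,\xi)\ \Longrightarrow\ \xi=z+s\,\sigma_w(z).\tag{3}$$

**Lemma 1.** *For all probability measures $P'$ on $\mathcal X$ and $Q'$ on $\mathcal Y$, we have $W_1(P',Q')=\max_{w\in\mathcal W}\int V_w\,d(P'+Q')$.*

We call a maximizer a *potential*. By (2), for any potential $w$ and any optimal plan, $z(x,y)\in M_w(x)\cap M_w(y)$ on the support of the plan. By (3), the segment $[x,y]$ then has angle $\theta_w(z(x,y))$.

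**Lemma 2.** *Let $w\in\mathcal W$ and $s\ne0$.*

1. *The intervals $\operatorname{conv}M_w(s,\xi)$, $\xi\in\mathbb R$, are disjoint, increase with $\xi$ and cover $\mathbb R$. We call them cells. Let $I_w(s,z)$ be the cell containing $z$ and $g_w(s,z)$ the corresponding $\xi$.*
2. *On $\mathcal I\times\mathbb R$, the function $g_w$ is $C$-Lipschitz, and $\partial_sg_w(\cdot,z)$ has a version with variation at most $C$. Here $C$ depends only on $\delta$ and $R$.*
3. *For each $z$ there is an open interval $\mathcal R_w(z)=(-\tau_w^-(z),\tau_w^+(z))$ containing $0$ such that $z\in M_w(s,g_w(s,z))$ exactly when $s\in\overline{\mathcal R_w(z)}$. For $s\in\mathcal R_w(z)$, the cell $I_w(s,z)$ is $\{z\}$. For almost every other $s$, the set $M_w(s,g_w(s,z))$ has exactly two points, one on each side of $z$.*

We call values of $s$ of the two kinds in part 3 *regular for $z$*. The graph of $g_w(\cdot,z)$ follows the ray through $z$ over $\mathcal R_w(z)$ and continues along the ridge. The region below it is

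$$B_{w,z}=\{(s,\xi):\xi\le g_w(s,z)\}=\{\zeta_w\le z\}.$$

Fix a potential $w_0$ of $(P,Q)$, and abbreviate the subscript $w_0$ to $0$. By part 1, $M_w(x)$ is a singleton for almost every $x$. Hence, under any optimal plan and for any potential $w$, we have $\zeta_w(x)=z(x,y)=\zeta_w(y)$ almost surely. The law $\mu$ of this point is the *crossing law*. Its distribution function $F$ satisfies

$$P(B_{w,z})=Q(B_{w,z})=F(z)\quad\text{for every potential }w\text{ of }(P,Q).\tag{4}$$

### 2.2 Statistical Inference via Confidence Band

Our target is $\Theta_0=\theta_0\circ\zeta_0$. For every solution $T$ of (1), the vector $T(x)-x$ has angle $\Theta_0(x)$ for $P$-almost every $x$. Since $\Theta_0$ jumps across the ridge, we work on the set of interior points of rays,

$$\mathcal O=\{x=(s,z+s\sigma_0(z)):\ z\in\mathbb R,\ s\in\mathcal R_0(z),\ p(x)>0\}.$$

Fix a compact set $\mathcal K\subset\mathcal O$ with nonempty interior, and $\alpha\in(0,1)$. We seek intervals that contain $\Theta_0(x)$ simultaneously for all $x\in\mathcal K$, with probability $1-\alpha+o(1)$. Each interval defines a cone with vertex $x$. On the coverage event, every optimal map sends almost every $x\in\mathcal K$ into its cone.

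## 3 Methodology

### 3.1 Empirical Estimator for Transport Directions

Let $\hat w$ be any measurably chosen potential of $(P_n,Q_m)$, and define

$$\hat\Theta=\theta_{\hat w}\circ\zeta_{\hat w}.$$

The proof of Lemma 1 obtains $\hat w$ from the dual solution of the discrete transport problem by one convex envelope on the line. The function $\theta_{\hat w}$ interpolates the angles of the segments in the empirical plan.

#### 3.1.1 Assumption

**Assumption 1.** The densities $p$ and $q$ are Lipschitz on $\mathbb R^2$.

Lipschitz densities with disjoint compact supports are also the setting of [EG99]. By (4) and Lemma 2, $\mu$ has a bounded density $f$. Let $J=\{0<F<1\}$, a bounded open interval.

**Assumption 2.** The density $f$ is essentially bounded away from zero on compact subsets of $J$, and $\int_J F(1-F)/f\,dz<\infty$.

The integral condition is the one that characterizes the rate $1/n$ for the expected squared $W_2$ error of an empirical measure on the line [BL19]. Assumption 2 holds if $f$ is unimodal. It also holds if $f$ is continuous and positive on $J$ and comparable to a power of the distance near each end point.

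The regularity that we need follows from these assumptions.

**Lemma 3.** *Under Assumptions 1 and 2:*

1. *All potentials of $(P,Q)$ have the same derivative on $J$. If $\rho(x)>0$, they have the same set $M_w(x)$, and it lies in $J$.*
2. *We have $\sigma_0\in C^1(J)$. For $z\in J$ and $s\in\mathcal R_0(z)$, we have $1+s\sigma_0'(z)>0$, and $s\in\mathcal R_0(z')$ for all $z'$ near $z$. The ray through $z$ meets $\{\rho>0\}$.*
3. *The set $\mathcal O$ is open and $P(\mathcal O)=1$.*

### 3.2 Construction of Confidence Band

#### 3.2.1 Linearization of Estimation Error

The error is governed by the derivative of $w'\mapsto(Q-P)(B_{w,\cdot})$. For $z\in J$, $s\in\mathcal I$ and $x=(s,g_0(s,z))$, put

$$\rho_z(s)=\rho(x),\qquad k_z(s)=\operatorname{Av}_{I_0(s,z)}k(x,\cdot),\qquad E_su(z)=\operatorname{Av}_{I_0(s,z)}u .$$

Let $\omega(s,z)=\rho_z(s)/k_z(s)$. Where $\omega>0$, the cell lies in $J$ by Lemma 3. Elsewhere the integrands below are taken to be zero. Define

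$$Lu(z)=\int\omega(s,z)E_su(z)\,ds=a(z)u(z)+\mathcal Nu(z),\tag{5}$$

where

$$a(z)=\int_{\mathcal R_0(z)}\omega\,ds=\frac1{\cos^3\theta_0(z)}\int_{\mathcal R_0(z)}|s|\,\rho_z(s)\,ds>0$$

and $\mathcal Nu(z)$ is the integral over $s\notin\mathcal R_0(z)$. The first term is the mass swept by tilting the ray. The second is the mass exchanged across the ridge. Let

$$\mathcal E(u)=\int_J\!\int\omega\,(E_su)^2\,ds\,dz,\qquad\mathcal H=\{u\in C(J):\mathcal E(u)<\infty\}.$$

By the Cauchy–Schwarz inequality, $L$ maps $\mathcal H$ into $L^2(J)$.

**Lemma 4.** *Under Assumptions 1 and 2, the map $L:\mathcal H\to L^2(J)$ is injective.*

A perturbation $u$ of $w_0'$ changes the angle at $x=(s,\xi)\in\mathcal O$, to first order, by

$$\mathcal Du(x)=\frac{u(z)}{(1+s\sigma_0'(z))\cos\theta_0(z)},\qquad z=\zeta_0(x).$$

#### 3.2.2 Bootstrap Approach and Confidence Band

The operator $L$ depends on the unknown ridge, but we need not estimate it. Resample each of the two samples with replacement, and compute $\hat\Theta^*$ from the resamples as in Section 3.1. Let $\hat q(1-\alpha)$ be the $(1-\alpha)$-quantile of $\sqrt N\sup_{\mathcal K}|\hat\Theta^*-\hat\Theta|$ under the conditional law $\mathbb P^*$ given the data. The band is

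$$\mathcal C^{(\alpha)}(x)=\Big[\hat\Theta(x)\pm\frac{\hat q(1-\alpha)}{\sqrt N}\Big],\qquad x\in\mathcal K.\tag{6}$$

## 4 Theoretical Result

### 4.1 Validity of Confidence Band

Let $\mathbb B$ be a standard Brownian bridge and $\mathbb G=\{\kappa(1-\kappa)\}^{-1/2}\,\mathbb B\circ F$.

**Theorem 5** (Uniform limit and bootstrap consistency). *In the setting of Section 2, suppose that Assumptions 1 and 2 hold. Almost surely, the equation $L\mathbb U=\mathbb G$ has a unique solution $\mathbb U\in\mathcal H$, and $\mathbb U$ is a centered Gaussian process. Moreover,*

$$\sqrt N(\hat w'-w_0')\xrightarrow{d}\mathbb U\ \text{ in }C(J),\qquad\sqrt N(\hat\Theta-\Theta_0)\xrightarrow{d}\mathcal D\mathbb U\ \text{ in }\ell^\infty(\mathcal K).\tag{7}$$

*The distribution function $\Gamma$ of $\sup_{\mathcal K}|\mathcal D\mathbb U|$ is continuous, and*

$$\sup_t\Big|\mathbb P^*\Big(\sqrt N\sup_{\mathcal K}|\hat\Theta^*-\hat\Theta|\le t\Big)-\Gamma(t)\Big|\to0\quad\text{in probability}.\tag{8}$$

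A *local alternative* is a sequence of pairs $(P^{(N)},Q^{(N)})$ such that $\sqrt N(dP^{(N)}/dP-1)$ and $\sqrt N(dQ^{(N)}/dQ-1)$ converge uniformly to bounded functions.

**Corollary 6** (Validity of the band). *Under the conditions of Theorem 5, the band (6) has width $O_{\mathbb P}(N^{-1/2})$ and*

$$\mathbb P\big(\Theta_0(x)\in\mathcal C^{(\alpha)}(x)\text{ for all }x\in\mathcal K\big)\to1-\alpha .$$

*The same holds when the data are drawn from a local alternative and $\Theta_0$ is replaced by the direction field of $(P^{(N)},Q^{(N)})$.*

This conclusion does not extend beyond the plane.

**Proposition 7.** *Let $d\ge3$ and $\alpha<1/2$. There are $P,Q$ on $\mathbb R^d$ with smooth densities and compact supports separated by a hyperplane, and a point $x_0$ with $p(x_0)>0$, with the following property. Suppose confidence sets $C_N$ for the transport direction at $x_0$ have asymptotic coverage at least $1-\alpha$ along every local alternative with smooth densities and a smooth direction field. Then $\sqrt N\operatorname{diam}C_N$ is not bounded in probability under $(P,Q)$.*

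### 4.2 Proof Outline of Theorem 5

#### 4.2.1 Convergence of Empirical Measures

Consider the sets $\{\xi\le g_w(s,z)+r\}$ and $\{\xi<g_w(s,z)+r\}$, for $w\in\mathcal W$ and $z,r\in\mathbb R$. Let $\mathcal B$ consist of these sets, their pairwise differences, and all axis-parallel rectangles. The variation bound in Lemma 2 gives the following.

**Lemma 8.** *Under Assumption 1, the class $\mathcal B$ is Donsker for $P$ and for $Q$.*

#### 4.2.2 Differentiability of the Monge Problem

The next result replaces the Hadamard differentiability of $F_Q^{-1}\circ F_P$ used on the line.

**Proposition 9.** *Suppose that Assumptions 1 and 2 hold. Let $\epsilon_j\downarrow0$, and let $w_j$ be a potential of probability measures $P_j$ on $\mathcal X$ and $Q_j$ on $\mathcal Y$. Assume:*

- **(H1)** *$(P_j-P)/\epsilon_j$ and $(Q_j-Q)/\epsilon_j$ converge uniformly on $\mathcal B$ to bounded limits $G_P$ and $G_Q$, which are uniformly continuous for the pseudometric $(P+Q)(B\triangle B')$.*
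- **(H2)** *$W_2((\zeta_0)_\sharp P_j,\mu)+W_2((\zeta_0)_\sharp Q_j,\mu)=O(\epsilon_j)$.*

*Put $G(z)=(G_P-G_Q)(B_{0,z})$. Then $(w_j'-w_0')/\epsilon_j$ converges in $C(J)$ to some $u\in\mathcal H$. For every $z\in J$, the integral (5) converges absolutely and $Lu(z)=G(z)$. Moreover,*

$$\sup_{x\in\mathcal K}\ \sup_{z\in M_{w_j}(x)}\Big|\frac{\theta_{w_j}(z)-\Theta_0(x)}{\epsilon_j}-\mathcal Du(x)\Big|\to0 .$$

The supremum over $z$ shows that the expansion also covers the actual segments of the empirical plan that start in $\mathcal K$.

The proof starts from an energy estimate, obtained by matching the two measures through their true crossing points. This gives the correct rate in $L^2(\mu)$ and controls the mass that crosses the ridge. The obstacle to uniform convergence is that the perturbed rays may form new small ridges anywhere. We rescale around a point and exclude them by a Liouville theorem. Theorem 5 then follows by applying Proposition 9 to the sample and to two bootstrap replicates.

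## 5 Examples

**No ridge.** If no ray ends inside $\{\rho>0\}$, then $\mathcal N=0$ and $\mathbb U=\mathbb G/a$. As on the line, the limit is a time-changed Brownian bridge divided by a deterministic function. For instance, let $p$ be Lipschitz and log-concave with compact support, and let $Q$ be a translate of $P$ with disjoint support. The rays are parallel and $\mu$ is log-concave, so both assumptions hold.

**A ridge inside the support.** Let $\sigma_0(z)=\tanh(z/3)$ and $p(x)\propto(1-|x-(-3,0)|^2)_+$. By symmetry and (3), the ray through $z$ ends on the horizontal axis, at $\tau_0^-(z)=z/\tanh(z/3)$. By formula (A.4) below, the law of $\zeta_0(X)$ has a Lipschitz density $f$. This density is positive on an interval and vanishes to order $3/2$ at its ends, where the rays are tangent to the disc.

Let $Q$ be the law of $(S,Z+S\sigma_0(Z))$, where $Z\sim f$ and $S$ is independent with a smooth density supported in $[1,2]$. By (2), the coupling $Z=\zeta_0(X)$ is optimal and $w_0$ is a potential. Both assumptions hold. The ridge contains $(-4,-3)\times\{0\}$, where $p>0$, so $\mathcal N\neq0$.

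## 6 Conclusion

For separated supports, under Assumptions 1 and 2, the directions in the planar Monge problem admit root-$N$ uniform inference by the ordinary bootstrap. Proposition 7 shows that this fails in higher dimension.

The guarantees are asymptotic, and we have not studied finite-sample coverage. We also do not treat overlapping supports, densities that jump at the boundary, or the distance traveled under a particular choice of optimal map.

## Appendix A. Mathematical Tools

We use three elementary facts. First, minimizers pass to the limit. If $w_j\to w$ locally uniformly, $x_j\to x$ and $M_{w_j}(x_j)\ni z_j\to z$, then $z\in M_w(x)$. We call this *closedness*.

Second, if $z\in M_w(s,\xi)$ and $\tilde z\in M_{\tilde w}(s,\tilde\xi)$, adding the two minimality inequalities gives

$$\operatorname{sgn}(s)\int_z^{\tilde z}(\tilde w-w)'\,dt\le\int_\xi^{\tilde\xi}\!\!\int_z^{\tilde z}k((s,\xi'),t)\,dt\,d\xi'.\tag{A.1}$$

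Third, for $s\in\mathcal I$ the function $A_w(x,\cdot)$ is nonnegative and has a $2/\delta$-Lipschitz derivative. Hence

$$(\partial_zA_w)^2\le4A_w/\delta,\qquad A_w(x,z)\le|z-\zeta_w(x)|^2/\delta.\tag{A.2}$$

By (3), $|g_w(s,z)-z|\le\Lambda|s|$. Thus, for $s\in\mathcal I$, all values of $k$ that occur below lie in $[1/C_0,1/\delta]$, for a constant $C_0=C_0(\delta,R)$.

**Proof of Lemma 1.** By (2), each integral is at most $W_1(P',Q')$. Take a 1-Lipschitz $\varphi$ with $\int\varphi\,d(Q'-P')=W_1(P',Q')$.

Let $\tilde\ell(x,\cdot)\le\ell(x,\cdot)$ be the convex $C^1$ function that equals $\ell(x,\cdot)$ for $|z-\xi|\le\Lambda|s|$ and is affine on each remaining half-line. For $x\in\mathcal X\cup\mathcal Y$ the two functions agree on $[-R,R]$. So $\tilde\ell(x,\cdot)+\tilde\ell(y,\cdot)$ is minimal at $z(x,y)$, where it equals $|x-y|$. Therefore

$$w^-:=\max_{y\in\operatorname{spt}Q'}\{\varphi(y)-\tilde\ell(y,\cdot)\}\ \le\ w^+:=\min_{x\in\operatorname{spt}P'}\{\varphi(x)+\tilde\ell(x,\cdot)\}.$$

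Both functions are $\lambda$-Lipschitz with $\lambda=\Lambda/\sqrt{1+\Lambda^2}$. Also $w^-+z^2/(2\delta)$ is convex and $w^+-z^2/(2\delta)$ is concave.

Let $w$ be the largest minorant of $w^+$ for which $w+z^2/(2\delta)$ is convex. Then $w\ge w^-$. For every $t$, the functions

$$w(\cdot+t)-\lambda|t|\qquad\text{and}\qquad\tfrac12\{w(\cdot+t)+w(\cdot-t)\}-t^2/(2\delta)$$

are also such minorants, so they are at most $w$. Hence $w$ is $\lambda$-Lipschitz and $w-z^2/(2\delta)$ is concave, so $w\in\mathcal W$. Finally, $w^-\le w\le w^+$ gives $V_w\ge-\varphi$ on $\operatorname{spt}P'$ and $V_w\ge\varphi$ on $\operatorname{spt}Q'$. ∎

**Proof of Lemma 2.** By the symmetry $(s,w)\mapsto(-s,-w)$, take $s>0$. We omit the subscript $w$.

Inequality (A.1) with $\tilde w=w$ shows that $M(s,\xi)$ is monotone in $\xi$. By (3), these sets are disjoint and lie within $\Lambda s$ of $\xi$. Given $z$, closedness shows that $z\in\operatorname{conv}M(s,\xi^*)$ for $\xi^*=\sup\{\xi:\min M(s,\xi)\le z\}$. This proves part 1.

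Suppose $g(s,z)<g(s,z')$. Let $z_1=\max I(s,z)$ and $z_2=\min I(s,z')$, so that $z\le z_1<z_2\le z'$. By (3),

$$g(s,z')-g(s,z)=z_2-z_1+s\{\sigma(z_2)-\sigma(z_1)\}\le(1+Cs)(z'-z).$$

If $z'\in M(x)$, the strict triangle inequality shows that $z'$ is the only minimizer at each interior point of the segment from $z'$ to $x$. Apply this to the end points $z_\pm(s)$ of $I(s,z)$. For $0<s'<s$ we get $I(s',z)\subset I(s,z)$ and

$$z_-+s'\sigma(z_-)\le g(s',z)\le z_++s'\sigma(z_+).$$

Both bounds equal $g(s,z)$ when $s'=s$, so $g(\cdot,z)$ is $\Lambda$-Lipschitz.

Put $\tau^+(z)=\sup\{s>0:z\in M(s,g(s,z))\}$. It is positive because $z'\mapsto z'+s\sigma(z')$ is injective for small $s$. By the preceding paragraph, $I(s,z)=\{z\}$ for $s<\tau^+$. By closedness, the supremum is attained when it is finite. For $s>\tau^+$ we have $z_-<z<z_+$.

The functions $x(s)=(s,g(s,z))$ and $V(x(s))$ are differentiable at almost every $s$. At such an $s$, let $z'\in M(x(s))$. The function $A(x(\cdot),z')$ is minimal at $s$, so

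$$\big\langle\dot x(s),(\cos\theta(z'),\sin\theta(z'))\big\rangle=\tfrac{d}{ds}V(x(s)).$$

Distinct minimizers give distinct unit vectors, so there are at most two. When there are two, $\dot x$ bisects them. Thus

$$\partial_sg(s,z)=\tan\frac{\theta(z_-(s))+\theta(z_+(s))}2\quad\text{for almost every }s>0.$$

The functions $z_\pm$ are monotone and stay within $2\Lambda R$ of $z$ for $s\le R$, and $\theta$ is Lipschitz. This gives the variation bound. ∎

We will also use the function $\phi_w(s,z)=A_w((s,g_w(s,z)),z)\ge0$ for $s\in\mathcal I$. It is Lipschitz in $z$. On the open set $\{\phi_w(s,\cdot)>0\}$, the point $z$ is interior to its cell, so $g_w(s,\cdot)$ is locally constant. We have

$$\partial_z\phi_w(s,z)=(\partial_z\ell)((s,g_w(s,z)),z)+\operatorname{sgn}(s)w'(z),\qquad(\partial_z\phi_w)^2\le4\phi_w/\delta.\tag{A.3}$$

The identity is clear where $\phi_w>0$, and both sides vanish almost everywhere where $\phi_w=0$. Its right side is continuous, so it holds everywhere. The inequality is (A.2).

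**Proof of Lemma 3.** *Part 1.* An optimal plan determines $w'$ at $\mu$-almost every point, hence on $J$ by continuity. Suppose $\rho(x)>0$ and $z\in M_w(x)$. Then $x$ lies on the Lipschitz graph that bounds $B_{w,z}$, so both sides of the graph carry mass near $x$. By (4), $z\in J$. The minimization defining $M_w(x)$ can therefore be restricted to $J$, where the potentials differ by constants.

*Part 2.* We omit the subscript $0$. The function $g(s,\cdot)$ is locally constant where $\phi>0$, and equals $z+s\sigma(z)$ elsewhere. Hence, almost everywhere,

$$\partial_zg=(1+s\sigma'(z))\,\mathbf 1\{s\in\mathcal R(z)\}\ge0.$$

Differentiating (4) gives, for almost every $z$,

$$f(z)=\int_0^{\tau^+(z)}q_z(t)(1+t\sigma'(z))\,dt=\int_0^{\tau^-(z)}p_z(t)(1-t\sigma'(z))\,dt.\tag{A.4}$$

Here $q_z(t)=q(t,z+t\sigma(z))$ and $p_z(t)=p(-t,z-t\sigma(z))$. Both factors $1\pm t\sigma'(z)$ are nonnegative on their ranges of integration.

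Fix $z_*\in J$. Let $\underline\lambda\le\overline\lambda$ be the essential lower and upper limits of $\sigma'$ at $z_*$. Put

$$t_+=\sup\{t\in(0,\tau^+(z_*)):1+t\underline\lambda>0\},\qquad t_-=\sup\{t\in(0,\tau^-(z_*)):1-t\overline\lambda>0\}.$$

By closedness, $\limsup_{z\to z_*}\tau^\pm(z)\le\tau^\pm(z_*)$. For $0<t<t_+$, closedness also shows that $I(t,z)$ shrinks to $\{z_*\}$ as $z\to z_*$. The map $z\mapsto z+t\sigma(z)$ is strictly increasing near $z_*$, but by (3) it takes equal values at the ends of a cell. So the nearby cells are points. This and the symmetric argument give $\liminf_{z\to z_*}\tau^\pm(z)\ge t_\pm$.

Define

$$\mathfrak q(\lambda)=\int_0^{t_+}q_{z_*}(t)(1+t\lambda)\,dt,\qquad\mathfrak p(\lambda)=\int_0^{t_-}p_{z_*}(t)(1-t\lambda)\,dt.$$

Let $z\to z_*$, outside a null set, with $\sigma'(z)\to\underline\lambda$. If $t>t_+$, then $t>\tau^+(z_*)$ or $1+t\underline\lambda<0$. In both cases $t\ge\tau^+(z)$ eventually. So the first integral in (A.4) tends to $\mathfrak q(\underline\lambda)$, which is positive by Assumption 2. The second has lower limit at least $\mathfrak p(\underline\lambda)$. Thus $(\mathfrak q-\mathfrak p)(\underline\lambda)\ge0$, and symmetrically $(\mathfrak q-\mathfrak p)(\overline\lambda)\le0$.

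Since $\mathfrak q(\underline\lambda)>0$, the ray meets $\{q>0\}$ and $\mathfrak q-\mathfrak p$ is strictly increasing. Hence $\underline\lambda=\overline\lambda$. As $z_*$ was arbitrary, $\sigma\in C^1(J)$.

The second-order condition at a minimizer gives $1+s\sigma'(z_*)\ge0$ on $\mathcal R(z_*)$. This interval is open and contains $0$, so the inequality is strict. Therefore $t_\pm=\tau^\pm(z_*)$, and $\tau^\pm$ are continuous on $J$ as extended real functions.

*Part 3.* By part 2, the map $(s,z)\mapsto(s,z+s\sigma(z))$ is a local diffeomorphism on the open set $\{z\in J,\ s\in\mathcal R(z)\}$. So $\mathcal O$ is open. The other points of $\{p>0\}$ lie in the image of the null set $\{s=-\tau^-(z)\}$ under this locally Lipschitz map. ∎

**Proof of Lemma 4.** Let $u\in\mathcal H$ satisfy $Lu=0$ almost everywhere. For fixed $s$, the functions $\omega$ and $E_su$ are constant on each cell. Hence $\iint\omega\,E_su\,E_sv=\int v\,Lu=0$ for every bounded $v$.

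Let $h$ be a primitive of $u$ and $\psi=\arctan h$. With $r(z)=\operatorname{dist}(z,\partial J)$, let $\chi_i$ be the function $\log(i^2r)/\log i$ truncated to $[0,1]$. Then $\chi_i\to1$ on $J$ and $\int r\,(\chi_i')^2\le2/\log i$.

By Lemma 3, $\rho$ vanishes on the graph of $g_0(\cdot,z)$ for $z\in\partial J$. Since $\rho$ and $g_0$ are Lipschitz, $\int\omega(s,z)\,ds\le Cr(z)$. Jensen's inequality then gives $\mathcal E(\chi_i')\le C/\log i$.

Take $v=(\chi_i\psi)'$. The product rule for divided differences gives

$$E_sv=\bar\chi_i\,E_s\psi'+\bar\psi\,E_s\chi_i',$$

where a bar denotes the mean of the values at the two ends of the cell. Since $\arctan$ is increasing, $E_su\,E_s\psi'\ge0$. Consequently,

$$\int_J\frac{a\,\chi_i\,u^2}{1+h^2}\,dz\le\iint\omega\,\bar\chi_i\,E_su\,E_s\psi'\le\frac\pi2\,\mathcal E(u)^{1/2}\mathcal E(\chi_i')^{1/2}\to0 .$$

As $a>0$, we conclude that $u=0$. ∎

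**Proof of Lemma 8.** Work on one of the boxes $\mathcal X,\mathcal Y$. By Lemma 2, each function $g_w(\cdot,z)+r$ whose graph meets the box is a difference of two convex functions that are uniformly bounded and uniformly Lipschitz. This family has uniform-norm entropy $O(\epsilon^{-1/2})$ [Bro76]. The densities are bounded, so the subgraphs have $L^2$ bracketing entropy $O(\epsilon^{-1})$. The same bound holds for their differences and for rectangles. The bracketing central limit theorem [VW96, Theorem 2.5.6] applies. ∎

## Appendix B. Full Proof of Theorem 5

### B.1 Proof of Proposition 9

We abbreviate the subscript $w_j$ to $j$, and put

$$H_j=w_j-w_0,\qquad D_j(s,z)=\operatorname{sgn}(s)(g_j-g_0)(s,z).$$

We use the following consequence of (H1). If $B_j\in\mathcal B$ and either $(P+Q)(B_j)$ or $(P_j+Q_j)(B_j)$ tends to zero, then

$$(P_j+Q_j)(B_j)-(P+Q)(B_j)=o(\epsilon_j).\tag{B.1}$$

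**Step 1. Bound the energy.** By (H2), there is a coupling $\varpi_j$ of $P_j$ and $Q_j$ with $\int|\zeta_0(x)-\zeta_0(y)|^2d\varpi_j=O(\epsilon_j^2)$. The quantity

$$\int V_w\,d(P_j+Q_j)+\int\{A_w(x,\zeta_0(x))+A_w(y,\zeta_0(x))\}\,d\varpi_j$$

does not depend on $w$. For $w=w_0$, its second term is $O(\epsilon_j^2)$ by (A.2). Since $w_j$ maximizes the first term, we get

$$W_1(P_j,Q_j)-\int V_0\,d(P_j+Q_j)=O(\epsilon_j^2),\qquad\int A_j(x,\zeta_0(x))\,dP_j=O(\epsilon_j^2).$$

We have $|\partial_zA_j(x,\zeta_0(x))|=|H_j'(\zeta_0(x))|$. So (A.2) shows that $H_j'$ has norm $O(\epsilon_j)$ in $L^2((\zeta_0)_\sharp P_j)$. By (H2) and the Lipschitz bound on $H_j'$, the same holds in $L^2(\mu)$.

Let $\pi_j$ be an optimal plan for $(P_j,Q_j)$. Let $\nu_j$ be the sum of the laws of $(x,z(x,y))$ and $(y,z(x,y))$ under $\pi_j$. Its first marginal is $P_j+Q_j$, and it is carried by pairs $(x,z')$ with $z'\in M_j(x)$. Integrating (2) with $w=w_0$ against $\pi_j$, we obtain

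$$\int A_0\,d\nu_j=O(\epsilon_j^2),\qquad\|H_j'\|_{L^2(\mu)}=O(\epsilon_j).\tag{B.2}$$

By Lemma 4, it suffices to prove the conclusions along a further subsequence of any given subsequence. We may thus assume that $H_j'/\epsilon_j$ converges weakly in $L^2(\mu)$ to some $u$, and that $w_j-w_j(0)\to w_*\in\mathcal W$ locally uniformly. Since $\mathcal B$ contains the rectangles, $P_j\to P$ and $Q_j\to Q$ weakly. So $w_*$ is a potential of $(P,Q)$.

**Step 2. Compare the cells.** Write $I_0(s,z)=[a_0,b_0]$ and $I_j(s,z)=[a_j,b_j]$. Applying (A.1) to the pairs $(a_0,b_j)$ and $(b_0,a_j)$ shows that

$$D_j(s,z)\ \text{ lies between }\ \frac{\operatorname{Av}_{[a_0,b_j]}H_j'}{\bar k}\ \text{ and }\ \frac{\operatorname{Av}_{[a_j,b_0]}H_j'}{\bar k'}.\tag{B.3}$$

Here $\bar k$ and $\bar k'$ are averages of $k((s,\xi),t)$, with $t$ in the respective interval and $\xi$ between $g_0(s,z)$ and $g_j(s,z)$. If one of the intervals is a point, the first-order conditions give equality with the corresponding term.

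Call $s$ *good for* $z\in J$ if it is regular for $z$ with respect to $w_0$ and $\rho_z(s)>0$. Let $s$ be good for $z$ and let $z_j\to z$. By closedness, any limit point $(\xi,[a',b'])$ of $(g_j(s,z_j),I_j(s,z_j))$ satisfies $a',b'\in M_{w_*}(s,\xi)$ and $a'\le z\le b'$. By Lemma 3, $M_{w_*}=M_0$ at $(s,g_0(s,z))$. Hence $\xi=g_0(s,z)$, and regularity forces $[a',b']=I_0(s,z)$. The same argument applies to $I_0(s,z_j)$.

Both intervals in (B.3) therefore converge to $I_0(s,z)\subset J$. By weak convergence,

$$\frac{D_j(s,z_j)}{\epsilon_j}\to d(s,z):=\frac{E_su(z)}{k_z(s)}\qquad\text{for good }s\notin\mathcal R_0(z).\tag{B.4}$$

**Step 3. Bound the mass in large displacements.** For $r\ge0$, let

$$\Delta_j(z,r)=\{g_0(s,z)+r<\xi<g_j(s,z)\}\cup\{g_j(s,z)<\xi<g_0(s,z)-r\}.$$

This is a disjoint union of two members of $\mathcal B$.

By (A.3), $\partial_zA_0(x,t)=\partial_z\phi_0(s,t)-\int_{g_0(s,t)}^\xi k((s,\xi'),t)\,d\xi'$. Both $A_0(x,\cdot)$ and $\phi_0(s,\cdot)$ vanish at $\zeta_0(x)$. Integrating from there, and using $\phi_0\ge0$ and the monotonicity of $g_0$, we get for $z'\in M_j(x)$

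$$A_0(x,z')\ge C_0^{-1}\Big|\int_{z'}^{\zeta_0(x)}|\xi-g_0(s,t)|\,dt\Big|.\tag{B.5}$$

Fix $r_0>0$ and let $\mathfrak m_j(z)=\sup\{\operatorname{Av}_I|H_j'|:z\in I,\ |I|\le r_0\}$. We claim that

$$(P_j+Q_j)(\Delta_j(z,r))\le\frac{C\epsilon_j^2}{r_0r}\qquad\text{whenever }r>C_0\mathfrak m_j(z).\tag{B.6}$$

Take $x$ in the first part of $\Delta_j(z,r)$ and $z'\in M_j(x)$. Then $z'<z\le b_0<\zeta_0(x)$. Applying (A.1) to $b_0$ and $z'$ gives $|\operatorname{Av}_{[z',b_0]}H_j'|\ge r/C_0$, so $b_0-z'>r_0$. By (B.5), $A_0(x,z')\ge r_0r/C_0$. The second part is treated in the same way with $[a_0,z']$. Now (B.2) and Markov's inequality give (B.6).

**Step 4. Derive a local equation.** Let $z_j\to z_*\in J$ and $\eta_j\to0$. We consider two cases: either $\eta_j=\epsilon_j$, where we set $\iota=1$, or $\epsilon_j/\eta_j\to0$, where we set $\iota=0$. Suppose that for some $r_0$, $C_1$ and $t_j\to\infty$,

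$$\mathfrak m_j(z)\le C_1\eta_j\qquad\text{for }|z-z_j|\le t_j\eta_j.\tag{B.7}$$

In Steps 4 and 5 we prove that

$$\frac{H_j'(z_j)}{\eta_j}\to v:=\begin{cases}0,&\iota=0,\\ \{G(z_*)-\mathcal Nu(z_*)\}/a(z_*),&\iota=1,\end{cases}\tag{B.8}$$

and that $\mathcal Nu(z_*)$ converges absolutely when $\iota=1$.

Write $\rho_*=\rho_{z_*}$, $k_*=k_{z_*}$, $\mathcal R_*=\mathcal R_0(z_*)\cap\mathcal I$ and $C_2=C_0C_1$. Let $[\cdot]_K$ denote truncation to $[-K,K]$, and put

$$U_j(t)=\frac{H_j'(z_j+\eta_jt)}{\eta_j},\qquad d_j(s,t)=\frac{D_j(s,z_j+\eta_jt)}{\eta_j}.$$

Fix $t$ and $K>C_2$, and let $z=z_j+\eta_jt$. By (B.6) and (B.1),

$$\limsup_j\ \eta_j^{-1}(P+Q)(\Delta_j(z,K\eta_j))\le C/K.\tag{B.9}$$

In particular, $(P+Q)(B_{j,z}\triangle B_{0,z_*})\to0$.

If one end of a segment of $\pi_j$ lies strictly below the graph of $g_j(\cdot,z)$, then the segment crosses the line below $z$, so its other end lies in $B_{j,z}$. Hence $|(P_j-Q_j)(B_{j,z})|$ is at most the $(P_j+Q_j)$-mass of the graph. This mass is $o(\epsilon_j)$ by (B.1). With (H1), we get

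$$(Q-P)(B_{j,z})/\epsilon_j\to G(z_*).$$

On the other hand, (4) gives

$$(Q-P)(B_{j,z})=\int\operatorname{sgn}(s)\int_{g_0(s,z)}^{g_j(s,z)}\rho(s,\xi)\,d\xi\,ds .$$

By (B.9) and the continuity of $\rho$,

$$\limsup_j\Big|\int\rho_*(s)[d_j(s,t)]_K\,ds-\iota G(z_*)\Big|\le C/K.$$

For good $s\notin\mathcal R_*$, (B.4) gives $d_j(s,t)\to\iota\,d(s,z_*)$. Fatou's lemma and (B.9) then give $\int_{\mathcal I\setminus\mathcal R_*}\rho_*(\iota|d|-K)_+\,ds\le C/K$, which proves the absolute convergence.

For good $s\in\mathcal R_*$, the intervals in (B.3) shrink to a point. So $|d_j(s,t)|\le C_2$ for large $j$. This holds locally uniformly in $t$, because Step 2 applies to every sequence tending to $z_*$.

Let $j\to\infty$ and then $K\to\infty$, and recall that $a(z_*)=\int_{\mathcal R_*}\rho_*/k_*$. We obtain, for every $t$,

$$\int_{\mathcal R_*}\rho_*(s)\,\tilde d_j(s,t)\,ds\to0,\qquad\text{where }\tilde d_j=[d_j]_{C_2}-v/k_*(s).\tag{B.10}$$

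The functions $\tilde d_j$ are bounded by a constant $C_3$ on $\mathcal R_*\times\mathbb R$.

**Step 5. Prove a Liouville theorem.** The $U_j$ are uniformly Lipschitz and bounded by $C_1$ on $[-t_j,t_j]$. Pass to any subsequence along which $U_j-v$ converges locally uniformly to a bounded function $\tilde U$. To prove (B.8), it suffices to show that $\tilde U=0$.

For small $\beta>0$, put

$$\chi(t)=e^{-\beta|t|},\qquad\Xi=\int\chi\,\tilde U^2\,dt,\qquad\Upsilon_j(s)=\int\chi\,\tilde U\,\tilde d_j(s,\cdot)\,dt .$$

By (B.10) and dominated convergence, $\int_{\mathcal R_*}\rho_*\Upsilon_j\,ds\to0$.

Fix a good $s\in\mathcal R_*$ and let $\gamma=1+s\sigma_0'(z_*)>0$. By Lemma 3, $g_0(s,z)=z+s\sigma_0(z)$ and $\phi_0(s,z)=0$ near $z_*$. Put $\psi_j(t)=\phi_j(s,z_j+\eta_jt)/\eta_j^2$. Subtracting (A.3) for $w_0$ from (A.3) for $w_j$ gives, locally uniformly in $t$,

$$U_j=(k_*+o(1))\,d_j+\operatorname{sgn}(s)\psi_j',\qquad(\psi_j')^2\le4\psi_j/\delta.$$

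Where $\psi_j>0$, the function $g_j$ is locally constant, so $\partial_td_j=-\operatorname{sgn}(s)(\gamma+o(1))$.

On any compact set and for large $j$, the function $d_j$ is uniformly Lipschitz and bounded by $C_2$. The components of $\{\psi_j>0\}$ there have length at most $3C_2/\gamma$, and therefore $\psi_j\le C/\gamma$. Thus every subsequence has a further one along which $(\tilde d_j,\psi_j,\psi_j')$ converges locally uniformly to bounded limits $(\tilde d,\psi,\psi')$. These satisfy

$$\tilde U=k_*\tilde d+\operatorname{sgn}(s)\psi',\qquad(\psi')^2\le4\psi/\delta,\qquad\tilde d'=-\operatorname{sgn}(s)\gamma\ \text{ on }\{\psi>0\}.$$

Integration by parts gives

$$\int\chi\,\tilde U\tilde d=\int\chi\,(k_*\tilde d^2+\gamma\psi)-\operatorname{sgn}(s)\int\chi'\psi\,\tilde d\ \ge\int\chi\,\{k_*\tilde d^2+(\gamma-C_3\beta)\psi\}.$$

If $\gamma\ge2C_3\beta$, the right side is at least $\int\chi\,\{k_*\tilde d^2+\gamma\delta(\psi')^2/8\}\ge c\gamma\,\Xi$. Hence $\liminf_j\Upsilon_j(s)\ge c\gamma\,\Xi$ for such $s$, with $c$ independent of $s$ and $\beta$.

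Since $\gamma$ is affine in $s$ and equals $1$ at $s=0$, the set of $s\in\mathcal R_*$ with $\gamma<2C_3\beta$ has measure at most $C\beta$. On that set we use $|\Upsilon_j|\le C_3(2\Xi/\beta)^{1/2}$, which follows from the Cauchy–Schwarz inequality. Also $\int_{\mathcal R_*}\rho_*\gamma\,ds>0$ by Lemma 3. Fatou's lemma now gives, for all small $\beta$,

$$0\ge c\,\Xi-C(\beta\,\Xi)^{1/2}.$$

So $\int e^{-\beta|t|}\tilde U^2\,dt\le C\beta$. Letting $\beta\to0$ shows that $\tilde U=0$.

**Step 6. Prove uniform convergence.** Let $J'\subset J$ be a compact interval and take $r_0<\operatorname{dist}(J',\partial J)$. By (B.2) and Assumption 2, $H_j'$ has $L^2$ norm $O(\epsilon_j)$ on the $r_0$-neighborhood of $J'$.

Let $z_j$ maximize $\operatorname{dist}(z,\partial J')\,|H_j'(z)|$ over $J'$. Put $r_j=\operatorname{dist}(z_j,\partial J')$ and $\eta_j=|H_j'(z_j)|$. Since $H_j'$ is Lipschitz, $\eta_j^3\le C\epsilon_j^2$.

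Suppose that $r_j\eta_j/\epsilon_j\to\infty$ along a subsequence, on which we may assume that $z_j$ converges. Then $\epsilon_j/\eta_j\to0$ and

$$\frac{r_j}{\eta_j}=\frac{r_j\eta_j}{\epsilon_j}\cdot\frac{\epsilon_j}{\eta_j^2}\to\infty .$$

Let $|z-z_j|\le r_j/4$, and let $I\ni z$ be an interval of length at most $r_0$. If $|I|\le r_j/4$, then $|H_j'|\le2\eta_j$ on $I$ by the choice of $z_j$. Otherwise $\operatorname{Av}_I|H_j'|\le C\epsilon_j/\sqrt{r_j}=o(\eta_j)$. So (B.7) holds with $\iota=0$, and (B.8) contradicts $|H_j'(z_j)|=\eta_j$.

Therefore $H_j'=O(\epsilon_j)$ on compact subsets of $J$. Now (B.7) holds with $\eta_j=\epsilon_j$ for every sequence $z_j\to z_*\in J$, and (B.8) gives

$$H_j'(z_j)/\epsilon_j\to\{G(z_*)-\mathcal Nu(z_*)\}/a(z_*).$$

Convergence along all such sequences implies locally uniform convergence to a continuous limit. This limit is a version of $u$, and it satisfies $Lu=G$ on $J$.

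**Step 7. Show that the limit has finite energy.** By (B.3) and Step 6, the limit (B.4) now holds for all good $s$. If $x\in\Delta_j(z,0)$ and $z'\in M_j(x)$, then $z$ lies between $z'$ and $\zeta_0(x)$. So (B.2), (B.5) and Fubini's theorem give

$$C\ge\epsilon_j^{-2}\int_J\int_{\Delta_j(z,0)}|\xi-g_0(s,z)|\,d(P_j+Q_j)\,dz=\int_J\int_0^\infty\frac{(P_j+Q_j)(\Delta_j(z,K\epsilon_j))}{\epsilon_j}\,dK\,dz .$$

By Step 4, $(P+Q)(\Delta_j(z,0))\to0$. By (B.1) and Fatou's lemma, the last integrand has lower limit at least $\int\rho_z(s)(|d(s,z)|-K)_+\,ds$. A second use of Fatou's lemma gives $\iint\rho_z\,d^2\,ds\,dz<\infty$. Thus $u\in\mathcal H$.

**Step 8. Pass to the angles.** Let $x_j=(s_j,\xi_j)\to x=(s,\xi)$ in $\mathcal K$, and take $z_j'\in M_j(x_j)$. Put $z_j=\zeta_0(x_j)$ and $z=\zeta_0(x)$. By closedness and Lemma 3, both $z_j'$ and $z_j$ tend to $z$.

Let $e_j=\sigma_j(z_j')-\sigma_0(z_j)$. By (3), $z_j'-z_j=-s_je_j$. Since $\sigma_0$ is $C^1$,

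$$e_j\{1+s\sigma_0'(z)+o(1)\}=(\sigma_j-\sigma_0)(z_j')=\epsilon_j\Big\{\frac{u(z)}{\cos^3\theta_0(z)}+o(1)\Big\}.$$

Taking arctangents gives $\{\theta_j(z_j')-\Theta_0(x_j)\}/\epsilon_j\to\mathcal Du(x)$. As $\mathcal K$ is compact and $\mathcal Du$ is continuous, the convergence is uniform. ∎

### B.2 Proof of Theorem 5

**Step 1. Verify (H1) and (H2).** Take two conditionally independent bootstrap replicates $(P_n^{*i},Q_m^{*i})$, $i=1,2$. Consider the six processes

$$\sqrt N(P_n-P),\quad\sqrt N(Q_m-Q),\quad\sqrt N(P_n^{*i}-P_n),\quad\sqrt N(Q_m^{*i}-Q_m).$$

By Lemma 8 and the bootstrap central limit theorem [VW96, Theorem 3.6.1], they converge jointly in $\ell^\infty(\mathcal B)^6$. The limits are independent scaled Brownian bridges with bounded, uniformly continuous paths. See [BK19] for this use of two replicates.

For a probability measure $\nu$ on $\bar J$, the inequality $W_2(\nu,\mu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ of [Pey18] gives

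$$W_2^2(\nu,\mu)\le4\int_J(F_\nu-F)^2/f\,dz.\tag{B.11}$$

Let $\nu$ be the image under $\zeta_0$ of any of the six empirical measures. By (4), $\mathbb E(F_\nu-F)^2\le2F(1-F)/\min(n,m)$. So $\sqrt N\,W_2(\nu,\mu)$ is tight by Assumption 2.

Every subsequence therefore has a further one along which these six variables converge jointly with the six processes. By the almost sure representation theorem [VW96, Theorem 1.10.4 and Addendum 1.10.5], we may assume that this convergence is almost sure. Then (H1) and (H2) hold almost surely, with $\epsilon=N^{-1/2}$, for the sample and for both replicates.

**Step 2. Identify the limit.** By Proposition 9 and linearity,

$$\sqrt N\big(\hat w'-w_0',\ (\hat w^{*1})'-\hat w',\ (\hat w^{*2})'-\hat w'\big)\to(\mathbb U,\mathbb U_1,\mathbb U_2)\in\mathcal H^3 .$$

Here $L\mathbb U$, $L\mathbb U_1$ and $L\mathbb U_2$ are independent copies of $\mathbb G$. The corresponding angle processes converge uniformly on $\mathcal K$ to $\mathcal D\mathbb U$, $\mathcal D\mathbb U_1$ and $\mathcal D\mathbb U_2$.

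The functional $\mathcal E$ is lower semicontinuous, so $\mathcal H$ is a Borel subset of the Polish space $C(J)$. The map $L:\mathcal H\to L^2(J)$ is Borel. Indeed, for bounded $v$, the functional $\int v\,Lu$ is a pointwise limit of continuous functionals, obtained by keeping only the cells inside compact intervals that exhaust $J$.

By Lemma 4 and the Lusin–Souslin theorem [Kec95, Section 15.A], $L^{-1}$ is a Borel linear map on the Borel subspace $L(\mathcal H)$. We have just seen that this subspace contains $\mathbb G$ almost surely. Hence $\mathbb U,\mathbb U_1,\mathbb U_2$ are independent copies of $L^{-1}\mathbb G$. Their law does not depend on the subsequence, which proves (7).

By linearity and the rotation invariance of Gaussian laws, $(\mathbb U\pm\mathbb U_1)/\sqrt2$ are again independent copies of $\mathbb U$. Apply the Kac–Bernstein characterization of the normal law to finite linear combinations of values of $\mathbb U$. It shows that $\mathbb U$ is centered Gaussian.

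**Step 3. Show that $\Gamma$ is continuous.** Since $\mathcal K$ has interior points, $\zeta_0(\mathcal K)$ contains an interval $[z_1,z_2]$ with $z_1<z_2$. Suppose that $\mathbb U$ vanishes on it. For $z\in[z_1,z_2]$, the average $E_s\mathbb U(z)$ can then be nonzero only if the cell of $z$ contains $z_1$ or $z_2$. So the variation of $L\mathbb U$ on $[z_1,z_2]$ is at most

$$\sum_{i=1}^2\int\omega(s,z_i)\,|E_s\mathbb U(z_i)|\,ds<\infty .$$

But $\mathbb B\circ F$ has infinite variation there almost surely. Hence $\sup_{\mathcal K}|\mathcal D\mathbb U|>0$ almost surely. The norm of a centered Gaussian element of a separable Banach space can have an atom only at zero [DLS98, Theorem 11.1]. So $\Gamma$ is continuous.

**Step 4. Prove bootstrap consistency.** Let $S^{*1},S^{*2}$ be the two bootstrap suprema and $\hat\Gamma(t)=\mathbb P^*(S^{*1}\le t)$. By Step 2,

$$\mathbb E\hat\Gamma(t)\to\Gamma(t),\qquad\mathbb E\hat\Gamma(t)^2=\mathbb P(S^{*1}\le t,\ S^{*2}\le t)\to\Gamma(t)^2 .$$

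Thus $\hat\Gamma(t)\to\Gamma(t)$ in probability. Monotonicity and the continuity of $\Gamma$ give (8). ∎

## Appendix C. Additional Proofs

**Proof of Corollary 6.** By (8), $\hat q(1-\alpha)$ is bounded in probability. The coverage statement follows from (7), (8) and the continuity of $\Gamma$, by [Vaa98, Lemma 23.3].

Now take a local alternative, and let $\Theta^{(N)}$ be its direction field. The pairs $(P^{(N)},Q^{(N)})$ satisfy (H1) with $\epsilon=N^{-1/2}$. Their images under $\zeta_0$ have distribution functions within $CN^{-1/2}\min(F,1-F)$ of $F$, so (B.11) gives (H2). By Proposition 9, $\sqrt N(\Theta^{(N)}-\Theta_0)\to\mathcal DL^{-1}G$ uniformly on $\mathcal K$, for a deterministic $G$.

The laws of the samples are contiguous to those under $(P,Q)$. Under the alternative, the empirical processes centered at $(P,Q)$ converge to the same bridges shifted by $G_P$ and $G_Q$ [VW96, Theorem 3.10.12]. The variables $\sqrt N\,W_2(\nu,\mu)$ remain tight by contiguity. The argument of Section B.2 gives

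$$\sqrt N(\hat\Theta-\Theta_0)\xrightarrow{d}\mathcal DL^{-1}(\mathbb G+G).$$

Hence $\sqrt N(\hat\Theta-\Theta^{(N)})\xrightarrow{d}\mathcal D\mathbb U$. Contiguity also preserves (8), and the claim follows as before. ∎

**Proof of Proposition 7.** Write $x=(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$. Let $\psi$ be a smooth density supported in $[1,2]$. Let $f$ be a smooth, compactly supported density on $\mathbb R^{d-1}$ that is a positive constant on the unit ball. Take $p=\psi(-s)f(\xi)$ and $q=\psi(s)f(\xi)$, and choose $x_0=(s_0,0)$ with $p(x_0)>0$.

For a smooth $\varphi$ compactly supported in the open unit ball, and for small $t$, put

$$\sigma_t=\frac{t\nabla\varphi}{\sqrt{1-t^2|\nabla\varphi|^2}},\qquad\Phi_t(s,z)=(s,z+s\sigma_t(z)).$$

This is a diffeomorphism of $\{|s|\le2\}$. Let $P_t$ and $Q_t$ be the images of $P$ and $Q$ under $\Phi_t$.

Relations (2) and (3) hold in any dimension, with $w=t\varphi$. By (3), $z$ is the unique minimizer at $\Phi_t(s,z)$. So the plan that pairs $\Phi_t(-s,z)$ with $\Phi_t(s,z)$ is optimal by (2). The unit transport direction at $x_0$ has $\xi$-component $t\nabla\varphi(0)+o(t)$.

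Both likelihood ratios equal $1-ts\,\Delta\varphi(\xi)+O(t^2)$ uniformly. Thus $t=N^{-1/2}$ defines a local alternative. By the Hellinger bound for product measures, the laws of the data under $t=0$ and $t=N^{-1/2}$ differ in total variation by at most $C\|\Delta\varphi\|_{L^2}+o(1)$.

Since $d-1\ge2$, the functional $\varphi\mapsto\nabla\varphi(0)$ is unbounded for the $H^2$ norm. Given $K>0$, we can therefore choose $\varphi$ with $|\nabla\varphi(0)|=2K$ and $C\|\Delta\varphi\|_{L^2}\le(1-2\alpha)/2$. Under $(P,Q)$, the set $C_N$ then contains both directions with probability at least $(1-2\alpha)/2-o(1)$. On this event, $\sqrt N\operatorname{diam}C_N\ge K$ for large $N$. Since $K$ is arbitrary, the claim follows. ∎
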